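\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Distributed Kernel Regression: How Much Overlap Does Collaborative Training Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The collaborative training algorithm of Predd, Kulkarni and Poor is known to
reproduce the centralized kernel least-squares estimator when neighboring agents
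share enough examples to span the whole space of estimates. This paper replaces
that sufficient condition by a necessary and sufficient one, which for analytic
kernels and generic inputs is a counting condition on the ensemble. For
arbitrary bounded kernels, the distance to the centralized estimator after
finitely many passes is bounded through a spectral measure of overlap. A variant
of the algorithm is then shown to attain the minimax risk with no server, public
database or common dictionary. On well-connected, balanced ensembles it uses
$O(\log^2 n)$ rounds, and an overlap within logarithmic factors of the least
that locally represented estimates allow. With a public database, the
logarithmic factors in the best known guarantees are removed.
\end{abstract}

\section{Introduction}
This paper concerns agents who each see part of a training database, and who
may tell one another only the values of locally computed functions at inputs
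they have in common. The model was formalized by Predd, Kulkarni and Poor
\cite{PKP06}, with sensor networks and distributed databases in mind. They gave
a training algorithm based on successive projections. Their main theorem
\cite[Thm.~5]{PKP06} says that every agent converges to the centralized
estimator if the ensemble is \emph{connected}, where two agents count as
adjacent when the kernel sections at their common inputs span everything that
either of them can represent. This asks for a great deal. For a strictly
positive definite kernel and distinct inputs, it holds only if every agent
already sees all of the data. How much overlap does collaboration really need?

We give the following answers.
\begin{enumerate}
\item We determine exactly when the algorithm of \cite{PKP06} returns the
centralized estimator (Theorems~\ref{t:exact} and~\ref{t:generic}). For a kernel
of any finite rank, it can do so although no two agents share more than one
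example.
\item For every bounded kernel, we bound the distance from the iterates of the
same algorithm to the centralized estimator (Theorem~\ref{t:approx}). The
spanning hypothesis is replaced by the requirement that a spectral connectivity
$\gamma$ exceed an effective dimension of the kernel by a logarithmic factor.
\item Under a hypothesis of the same kind, a variant of the algorithm attains
the minimax risk up to a constant factor (Theorem~\ref{t:risk} and
Corollary~\ref{c:rate}). The pattern of overlaps is arbitrary and enters only
through a few numerical parameters.
\item With a public database, the minimax risk is attained with a number of
public inputs (Theorem~\ref{t:public}) whose order is optimal for locally
represented estimates and bounded kernels (Proposition~\ref{p:lower}).
\end{enumerate}

\subsection{Related Work}
The algorithm of \cite{PKP06} is developed further in \cite{PKP09}. Learning by
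exchanging predictions is now usually called distillation, and the closest
statistical result we know is that of Park, Hong and Hwang
\cite[Thm.~3.4]{PHH24}. In the notation of Section~II, they use a server and
$n^{1/(2r+s)}\log^3n$ public inputs, allow an arbitrary division of the data,
and obtain an expected $L^2$ error of order $n^{-r/(2r+s)}\log n$. Under their
assumptions, Theorem~\ref{t:public} removes both logarithmic factors. A public
database also makes the Nystr\"om method available \cite{RCR15,RCR17,YLWM21}.
The analyses in \cite{RCR15,RCR17} give the optimal rate, in the case of
\cite{RCR17} after $O(\log n)$ iterations that are easily split among agents,
but for general bounded kernels they ask for order $n^{1/(2r+s)}\log n$
uniformly sampled inputs. None of these results applies when no input is common
to all agents.

On networks, optimal rates are known when agents exchange entire elements of the
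Hilbert space \cite{RR19}, or coefficients in a common dictionary of random
features \cite{RRR20,CWLZ26}. References \cite{KPRR18,Fang26} let neighbors
exchange function values, and prove convergence for a penalized problem or to a
neighborhood of stationarity. To our knowledge, minimax rates have not been
obtained before from predictions exchanged on a general pattern of overlaps.

Several of our tools are borrowed. The counting condition of
Theorem~\ref{t:generic} is weak partition-connectivity of hypergraphs
\cite{FKK03}. Its link with agreement patterns of polynomials comes from the
theory of list decoding \cite{GLSTW21,BGM23,AGL24}, and a relative for graphs
appears in rigidity theory \cite{Tay84}. We rely on the main result of
\cite{BGM23}, which is extended to general polynomial codes in \cite{BDG24}. Our
measure of disagreement is the quadratic form of a sheaf Laplacian \cite{HG19}.
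That repeated distillation strengthens regularization was observed in
\cite{MFB20,AK22}, and preconditioning by the covariance of a subsample is the
idea of \cite{RCR17}.

\subsection{Organization}
Section II fixes notation and collects the results we import. Section III
describes the model, treats exact and approximate recovery of the centralized
estimator, and then turns to statistical risk and to lower bounds. Section IV
discusses the limits of the results.

\section{Preliminaries}
\subsection{Regularized Kernel Methods}
Let $K\neq0$ be a positive semi-definite kernel on $\X$, with reproducing kernel
Hilbert space $\HK$ and norm $\|\cdot\|_K$, and write $K_x=K(\cdot,x)$. Given
examples $\{(x_j,y_j)\}_{j=1}^n$ and $\lambda=n\mu>0$, the \emph{centralized
estimator} $f_\lambda$ minimizes
\begin{equation}\label{e:central}
\sum_{j=1}^n(f(x_j)-y_j)^2+\lambda\|f\|_K^2
\end{equation}
over $\HK$. If $\mathbf K$ is the Gram matrix, the residuals
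$r_j=y_j-f_\lambda(x_j)$ satisfy
\begin{equation}\label{e:resid}
\lambda f_\lambda=\sum_jr_jK_{x_j},\qquad
\mathbf r=\lambda(\mathbf K+\lambda I)^{-1}\mathbf y .
\end{equation}
We write $\|\mathbf v\|_n^2=\frac1n\sum_{j\le n}v_j^2$, and identify a function
with its vector of values when the meaning is clear.

\subsection{Nonparametric Least-squares Regression}
The following assumptions are in force from Section III-C on. The kernel is
measurable, $\HK$ is separable, and $K(x,x)\le\kappa^2$. Inputs are independent
with law $\rho$. In statements about risk, $y_j=f^*(x_j)+\xi_j$ with
$f^*\in\HK$. Given all inputs and their allocation to agents, the $\xi_j$ are
uncorrelated, with mean zero and variance at most $\sigma^2$.

Let $\Sigma=\E\{K_X\otimes K_X\}$, with eigenvalues
$\omega_1\ge\omega_2\ge\cdots$, padded with zeros if necessary. Let
$\|\cdot\|_\rho$ be the $L^2(\rho)$ norm. For a number $\tau>0$ put
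$\|f\|_\tau^2=\|f\|_\rho^2+\tau\|f\|_K^2=\ip f{(\Sigma+\tau)f}_K$ and
\[
\N(\tau)=\sum_k\frac{\omega_k}{\omega_k+\tau},\qquad
\N_\infty(\tau)=\sup_{x,\,f\ne0}\frac{f(x)^2}{\|f\|_\tau^2},\qquad
b(\tau)=\tau^2\ip{f^*}{(\Sigma+\tau)^{-1}f^*}_K .
\]
Note that $\N(\tau)=\E\ip{K_X}{(\Sigma+\tau)^{-1}K_X}_K$, that
$\N_\infty(\tau)\le\kappa^2/\tau$, and that $\tau\N(\tau)$,
$\tau\N_\infty(\tau)$ and $b(\tau)/\tau$ are nondecreasing. The usual risk bound
for $f_\lambda$ is of order $b(\mu)+\sigma^2\N(\mu)/n$, and this is our
benchmark. To express it as a rate, one assumes that
\begin{equation}\label{e:class}
\omega_k\le c_0k^{-1/s},\qquad
\N_\infty(\tau)\le c_0\tau^{-a},\qquad
f^*=\Sigma^{r-1/2}g\ \text{ with }\|g\|_K\le c_0,
\end{equation}
where $0<s<1$, $s\le a\le1$ and $\frac12\le r\le1$. The second condition is no
restriction when $a=1$. Then $b(\mu)=O(\mu^{2r})$ and $\N(\mu)=O(\mu^{-s})$. The
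choice $\mu=n^{-1/(2r+s)}$ gives the rate $n^{-2r/(2r+s)}$, which is minimax
\cite{CDV07}.

We use matrix concentration in the following form.

\begin{lem}\label{l:conc}
Let $X_j$ be finitely many independent nonnegative quadratic forms on a
separable Hilbert space, with ranks summing to at most $N$. Let $Y$ be a fixed
nonnegative form such that $M=Y+\sum_j\E X_j$ is equivalent to the squared norm.
If $X_j\le LM$ for all $j$, then
$\frac12M\le Y+\sum_jX_j\le\frac32M$ with probability at least
$1-8(N+1)e^{-1/(10L)}$.
\end{lem}
\begin{IEEEproof}
The claim is vacuous unless $L\le1/8$. By restricting to increasing subspaces
with dense union, we may assume finite dimension, and then take $M=I$. The matrix
Bernstein inequality \cite[Thm.~7.7.1]{Tropp15} concerns independent centered
symmetric matrices of norm at most $L$, whose variances sum to at most a matrix
$V$ of norm $v$. It states that, for $u\ge\sqrt v+L/3$, the top eigenvalue of
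their sum is at least $u$ with probability at most
$4(\tr V/v)\exp(-\frac{u^2/2}{v+Lu/3})$. The variances of $\pm(X_j-\E X_j)$ sum
to at most $L\sum_j\E X_j$. Raising the top eigenvalue of this matrix to $L$
gives a $V$ with $v=L$ and $\tr V\le L(N+1)$. Take $u=1/2$.
\end{IEEEproof}

\subsection{Alternating Projections Algorithms}
Let $P_1,\dots,P_m$ be the orthogonal projections onto closed subspaces
$C_1,\dots,C_m$ of a Hilbert space, and let $\Pi=P_m\cdots P_1$. As
$T\to\infty$, $\Pi^Tv$ converges to the projection of $v$ onto $\bigcap_iC_i$
\cite{Hal62}. The next estimate does not involve the angles between the
subspaces. Both the estimate and the method are known \cite{BS16,SNWKJ23}; we
include the proof to fix the constant.

\begin{lem}\label{l:sop}
For all $v$ and $T\ge1$, $\sum_i\dist^2(\Pi^Tv,C_i)\le4m^3\|v\|^2/T$.
\end{lem}
\begin{IEEEproof}
Complexify the space. Put $v_0=v$, $v_i=P_iv_{i-1}$ and $w_i=v_{i-1}-v_i$, so
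that $w_i\perp v_i$. Both $\dist^2(v,C_i)\le\|v-v_i\|^2$ and
$|\ip{v-\Pi v}v|=|\sum_i\ip{w_i}{v-v_i}|$ are at most
\begin{equation}\label{e:drop}
\Big(\sum_i\|w_i\|\Big)^2\le m(\|v\|^2-\|\Pi v\|^2).
\end{equation}
Hence each $\zeta$ in the numerical range of $\Pi$ has
$|1-\zeta|\le2m(1-|\zeta|)$, and so $|\zeta^T(1-\zeta)|\le2m/(eT)$. The norm of
a polynomial in an operator is at most $1+\sqrt2$ times its supremum on the
numerical range \cite{CP17}. Thus $\|\Pi^T-\Pi^{T+1}\|\le2m/T$, and
$\|\Pi^Tv\|^2-\|\Pi^{T+1}v\|^2\le4m\|v\|^2/T$. Now use (\ref{e:drop}) with
$\Pi^Tv$ in place of $v$, and sum over $i$.
\end{IEEEproof}

\subsection{Agreement of Polynomials}
Brakensiek, Gopi and Makam proved that generic Reed--Solomon codes meet the
generalized Singleton bound. Over the reals their result reads as follows.

\begin{fact}[{\cite[Def.~1.8 and Cor.~1.14]{BGM23}}]\label{f:bgm}
Let $1\le d<n$ and $k\ge2$. For almost every $(u_1,\dots,u_n)\in\R^n$, any $k$
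distinct polynomials $g_1,\dots,g_k$ of degree less than $d$ and any
$\mathbf z\in\R^n$ satisfy $\#\{(l,j):g_l(u_j)=z_j\}<n+d(k-1)$.
\end{fact}

\section{Distributed Kernel Regression}
\subsection{The Model}
There are $m\ge2$ agents. Agent $i$ holds the examples indexed by
$S_i\subseteq\{1,\dots,n\}$, and the family $\{S_i\}$ is called an
\emph{ensemble}. The set $A_j$ of agents holding example $j$ is nonempty. Fix
$\lambda_i>0$ with $\sum_i\lambda_i=\lambda$. The \emph{collaborative training
algorithm} of \cite{PKP06} starts from $\mathbf z=\mathbf y$ and $f_{i,0}=0$. In
pass $T$, agents $i=1,\dots,m$ take turns to perform
\begin{equation}\label{e:pkp}
f_{i,T}=\arg\min_{f\in\HK}\sum_{j\in S_i}(f(x_j)-z_j)^2
+\lambda_i\|f-f_{i,T-1}\|_K^2,\qquad
z_j\leftarrow f_{i,T}(x_j)\quad(j\in S_i).
\end{equation}
Give $\R^n\times\HK^m$ the squared norm
$\|\mathbf z\|_2^2+\sum_i\lambda_i\|f_i\|_K^2$. As observed in \cite{PKP06},
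step (\ref{e:pkp}) is the orthogonal projection onto
\[
C_i=\{(\mathbf z,f_1,\dots,f_m):f_i(x_j)=z_j\text{ for all }j\in S_i\}.
\]
The iterates therefore converge to the projection of $(\mathbf y,0,\dots,0)$
onto $\bigcap_iC_i$. We denote its function components by $f_{i,\infty}$.

\subsection{Exact Recovery}
Call the algorithm \emph{exact} if $f_{i,\infty}=f_\lambda$ for every agent $i$
and every $\mathbf y\in\R^n$. Let $V$ be the span of
$K_{x_1},\dots,K_{x_n}$, and let $V_i$ be the span of
$\{K_{x_j}\}_{j\in S_i}$.

\begin{defn}
A tuple $(f_1,\dots,f_m)$ is \emph{compatible} if $f_i(x_j)=f_{i'}(x_j)$
whenever $i,i'\in A_j$. The ensemble is \emph{rigid} if every compatible tuple
in $V^m$ has $f_1=\dots=f_m$.
\end{defn}

\begin{thm}\label{t:exact}
For any kernel, inputs and weights $\lambda_i>0$, the collaborative training
algorithm is exact if and only if the ensemble is rigid.
\end{thm}
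\begin{IEEEproof}
Projecting $f_i$ onto $V_i$ preserves its values on $S_i$, and reduces its norm
unless $f_i\in V_i$. Hence $f_{i,\infty}\in V_i$. If the ensemble is rigid, the
$f_{i,\infty}$ therefore coincide. On points of $\bigcap_iC_i$ with equal
function components, the squared distance to $(\mathbf y,0,\dots,0)$ is
(\ref{e:central}). So the common function is $f_\lambda$.

Conversely, suppose the algorithm is exact. By (\ref{e:resid}), as $\mathbf y$
varies, $\mathbf r$ ranges over $\R^n$ and $f_\lambda$ ranges over $V$. Hence
$V_i=V$ for all $i$. Let $(f_i)\in V^m$ be compatible, and put
$h_i=f_i-\sum_l\lambda_lf_l/\lambda$. Let $\zeta_j$ be the common value of
$h_i(x_j)$ for $i\in A_j$. Then $(\zeta,h_1,\dots,h_m)\in\bigcap_iC_i$, so it is
orthogonal to the projection error
$(\mathbf r,-f_\lambda,\dots,-f_\lambda)$. Since $\sum_i\lambda_ih_i=0$, this
says that $\sum_jr_j\zeta_j=0$ for every $\mathbf r$. Thus $\zeta=0$. Each $h_i$
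lies in $V$ and is orthogonal to $V_i=V$, so it vanishes.
\end{IEEEproof}

In a connected ensemble, the common inputs of adjacent agents span $V$, so the
ensemble is rigid. Theorem~\ref{t:exact} thus contains
\cite[Thm.~5]{PKP06}. The next theorem shows how much further it reaches.

\begin{thm}\label{t:generic}
Let $\X$ be a connected open subset of a Euclidean space, suppose that $\HK$
consists of real-analytic functions, and put $d=\min(n,\dim\HK)$. For
Lebesgue-almost every $(x_1,\dots,x_n)$, the algorithm is exact if and only if
every partition of the agents into nonempty groups $I_1,\dots,I_k$ satisfies
\begin{equation}\label{e:partition}
\sum_{l=1}^k\Big|\bigcup_{i\in I_l}S_i\Big|\ \ge\ n+d(k-1).
\end{equation}
\end{thm}
\begin{IEEEproof}
Choose linearly independent $\phi_1,\dots,\phi_d\in\HK$. The analytic function
$\det[\phi_l(x_j)]_{l,j\le d}$ is not identically zero, so $\dim V=d$ almost
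everywhere. We consider only such inputs, and use Theorem~\ref{t:exact}.

Fix a partition, and let $k_j$ be the number of groups that meet $A_j$. The left
side of (\ref{e:partition}) is $\sum_jk_j$. The tuples in $V^m$ that are
constant on each group form a space of dimension $dk$, on which compatibility
amounts to $\sum_j(k_j-1)$ linear equations. Under rigidity the solution space
has dimension $d$. This proves necessity.

Now assume (\ref{e:partition}). If $d=n$, the partition into singletons forces
$|S_i|=n$ for all $i$, and rigidity is immediate. So let $d<n$, in which case
$V=\HK$. Setting $f_1=0$, write compatibility as a linear system in the
coefficients of $f_2,\dots,f_m$ in the basis $\{\phi_l\}$. Rigidity means that
the matrix of this system has full column rank. Its minors are analytic on
$\X^n$, so it suffices to find one choice of inputs at which the rank is full.

First replace $\phi_l(x_j)$ by $u_j^{l-1}$, with $(u_j)$ as in
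Fact~\ref{f:bgm} for all $k\le m$. A nonzero solution would be a compatible
tuple of polynomials with $k\ge2$ distinct members. Group the agents by their
polynomial, and let $z_j$ be the common value at $u_j$ of the polynomials of the
agents in $A_j$. Then (\ref{e:partition}) contradicts Fact~\ref{f:bgm}. So this
matrix has full column rank.

It remains to obtain that matrix as a limit. By analyticity, the $\phi_l$ are
independent on an open ball in $\X$, so the ball contains $d$ points with a
nonsingular evaluation matrix. Approximating a polygonal path through these
points, we get a polynomial path $\psi:[0,1]\to\X$ along which the $\phi_l$ are
still independent. Independent analytic functions of one variable have a nonzero
Wronskian at some $u_0\in(0,1)$. After a change of basis, therefore,
$\phi_l(\psi(u_0+u))=u^{l-1}+O(u^d)$. Take $x_j=\psi(u_0+\epsilon u_j)$. Then
$\epsilon^{1-l}\phi_l(x_j)\to u_j^{l-1}$ as $\epsilon\to0$. Rescaling the basis
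does not affect the rank, which is thus full for small $\epsilon$.
\end{IEEEproof}

\begin{example}\label{x:pairs}
In the \emph{pairwise ensemble}, every two agents share exactly one example, and
no example has three holders. A partition into $k$ groups separates at least
$\binom m2-\binom{m-k+1}2\ge(k-1)m/2$ pairs, with equality when $k=m$. So in the
setting of Theorem~\ref{t:generic}, the algorithm is exact precisely when
$d\le m/2$. If $2\le d\le m/2$, no two agents are adjacent in the sense of
\cite{PKP06}.
\end{example}

When $d=n$, exactness requires that all of the data be shared. For such kernels
we must ask for approximation instead, and this calls for a quantitative form of
rigidity.

\subsection{A Measure of Connectivity}
Let $J$ index the inputs that have at least two holders. The set $J$ and the sets
$\{A_j\}_{j\in J}$ are fixed before the inputs are drawn. Let
$J_i=\{j\in J:i\in A_j\}$, and write
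\[
p=|J|,\qquad q_i=|J_i|\ge1,\qquad Q=\sum_iq_i,\qquad\pi_i=q_i/Q,\qquad
\|f\|_{J_i}^2=\frac1{q_i}\sum_{j\in J_i}f(x_j)^2 .
\]
We assume $m\le n$ and $p\le n$. For a tuple $g=(g_1,\dots,g_m)$ of functions,
define the mean and the disagreement
\[
\bar g=\sum_i\pi_ig_i,\qquad
D(g)=\frac1Q\sum_{j\in J}\ \min_{z\in\R}\sum_{i\in A_j}(g_i(x_j)-z)^2 .
\]

\begin{defn}
The \emph{gap} $\alpha\in[0,1]$ is the largest number such that
$D(g)\ge\alpha\sum_i\pi_i(g_i-\bar g)^2$ for all tuples of real constants. The
\emph{connectivity} is $\gamma=\alpha\min_iq_i$.
\end{defn}

Thus $\alpha$ is the spectral gap of the walk that moves from an agent to one of
its shared inputs, and then to a holder of that input, both chosen uniformly. If
$p$ inputs are public and the rest are private, then $\alpha=1$ and $\gamma=p$.
The pairwise ensemble has $\alpha=m/(2m-2)$ and $\gamma=m/2$, which is the
threshold in Example~\ref{x:pairs}.

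To count each label once, give example $j$ an \emph{owner} $o(j)\in A_j$. Let
$n_i$ be the number of examples owned by agent $i$, and let $g_o$ denote the
vector $(g_{o(j)}(x_j))_{j\le n}$. The \emph{imbalance} $\beta$ is defined in
two cases.
\begin{itemize}
\item If ownership is fixed in advance, $\beta=\max_i\max(n_i,\gamma)/(n\pi_i)$.
\item If ownership, including the allocation of the private examples, depends on
the inputs in an arbitrary way, $\beta=1/\min_i\pi_i$.
\end{itemize}
In the first case $\beta=O(1)$ whenever $n_i=O(n\pi_i)$ and $|A_j|=O(1)$,
because $\gamma/\pi_i\le Q\le n\max_j|A_j|$.

\begin{lem}\label{l:good}
Let $\tau>0$, $\nu=\alpha\tau$ and $0<\delta<1$, and suppose that
\begin{equation}\label{e:conn}
\gamma\ge10\,\N_\infty(\tau)\log(64mn/\delta).
\end{equation}
There is an event $\G$ of probability at least $1-\delta$, determined by the
inputs, on which the following hold for all $i$, $f\in\HK$ and $g\in\HK^m$:
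\begin{gather}
\tfrac12\|f\|_\nu^2\le\|f\|_{J_i}^2+\nu\|f\|_K^2\le\tfrac32\|f\|_\nu^2,
\label{g1}\\
\tfrac12\|f\|_\tau^2\le\|f\|_n^2+\tau\|f\|_K^2\le\tfrac32\|f\|_\tau^2,
\label{g2}\\
\|g_o\|_n^2\le\tfrac32\beta\sum_i\pi_i\|g_i\|_\tau^2,\label{g3}\\
\sum_i\pi_i\|g_i-\bar g\|_\tau^2\le
\frac2\alpha\Big(D(g)+\nu\sum_i\pi_i\|g_i\|_K^2\Big).\label{g4}
\end{gather}
\end{lem}
\begin{IEEEproof}
We apply Lemma~\ref{l:conc} repeatedly with $L=\N_\infty(\tau)/\gamma$. For
(\ref{g1}), take $X_j=f(x_j)^2/q_i$ and $M=\|f\|_\nu^2$, and use
$\N_\infty(\nu)\le\N_\infty(\tau)/\alpha$. For (\ref{g2}), take
$X_j=f(x_j)^2/n$ and $M=\|f\|_\tau^2$, and use $\gamma\le n$. For (\ref{g3})
with fixed ownership, take $X_j=f(x_j)^2/\max(n_i,\gamma)$ for the examples
owned by agent $i$, choose $Y$ so that $M=\|f\|_\tau^2$, and sum the upper
bounds over $i$. With arbitrary ownership, (\ref{g3}) follows from (\ref{g2})
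and $\|g_o\|_n^2\le\sum_i\|g_i\|_n^2$.

For (\ref{g4}), work on the space of tuples $h$ with $\bar h=0$. Let $X_j(h)$ be
the $j$th term of $D(h)$, and let $Y(h)=\nu\sum_i\pi_i\|h_i\|_K^2$. All inputs
have the same law. Applying the definition of $\alpha$ to the constants $h_i(x)$
and integrating over $x$ therefore gives
$M(h)\ge\alpha\sum_i\pi_i\|h_i\|_\tau^2$. Consequently
\[
X_j(h)\le\frac1Q\sum_ih_i(x_j)^2
\le\frac{\N_\infty(\tau)}{\min_iq_i}\sum_i\pi_i\|h_i\|_\tau^2\le LM(h).
\]
Use the lower bound of Lemma~\ref{l:conc} with $h_i=g_i-\bar g$, noting that
$D(h)=D(g)$ and $\sum_i\pi_i\|h_i\|_K^2\le\sum_i\pi_i\|g_i\|_K^2$.

In the four cases, the values of $N+1$ sum to at most $Q+m$, $n+1$, $n+m$ and
$Q+1$. Each total is at most $2mn$, so the probability of any failure is at most
$64mn\,e^{-1/(10L)}\le\delta$.
\end{IEEEproof}

Inequality (\ref{g4}) is the quantitative form of rigidity: functions of
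moderate norm that agree on the overlaps are close in $L^2(\rho)$. Concentration
is applied to the whole network at once, so no single overlap has to be large.

\subsection{Convergence}
We can now treat the unmodified algorithm (\ref{e:pkp}) for any bounded kernel
and any number of passes.

\begin{thm}\label{t:approx}
Assume (\ref{e:conn}), and take $\lambda_i=\pi_i\lambda$. On the event $\G$, for
all $\mathbf y\in\R^n$ and all $T\ge1$,
\[
\sum_i\pi_i\|f_{i,T}-f_\lambda\|_K^2\le\frac{\|\mathbf y\|_n^2}{\mu}
\Big(\frac{6\beta\tau}\mu+\frac\Lambda T\Big),\qquad
\Lambda=4m^3\Big(2+\frac{6n\beta}{\alpha Q}\Big)
\Big(1+\frac{\kappa^2}{\mu\min_i\pi_i}\Big).
\]
\end{thm}
\begin{IEEEproof}
The point $(\mathbf y-\mathbf r,f_\lambda,\dots,f_\lambda)$ belongs to every
$C_i$. After $T$ passes the state differs from it by $e_T=\Pi^Te_0$, where
$e_0=(\mathbf r,-f_\lambda,\dots,-f_\lambda)$. For any $v=(\mathbf z,g)$,
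(\ref{e:resid}) gives
\begin{equation}\label{e:dual}
\ip{e_0}v=\sum_jr_j(z_j-\bar g(x_j))\le\|\mathbf y\|_2\|\mathbf z-\bar g\|_2 .
\end{equation}
Put $\Delta(v)=\sum_i\sum_{j\in S_i}(g_i(x_j)-z_j)^2$. Then
$\|\mathbf z-g_o\|_2^2\le\Delta(v)$ and $D(g)\le\Delta(v)/Q$. By (\ref{g3}) and
(\ref{g4}),
\[
\|\mathbf z-\bar g\|_2^2\le2\Delta(v)+3n\beta\sum_i\pi_i\|g_i-\bar g\|_\tau^2
\le\Big(2+\frac{6n\beta}{\alpha Q}\Big)\Delta(v)+\frac{6\beta\tau}\mu\|v\|^2 .
\]
The linear map $v\mapsto(g_i(x_j)-z_j)_{j\in S_i}$ vanishes on $C_i$ and has
squared norm at most $1+\kappa^2n/\lambda_i$. Hence
\[
\Delta(v)\le\Big(1+\frac{\kappa^2}{\mu\min_i\pi_i}\Big)\sum_i\dist^2(v,C_i).
\]
Now choose $v=(\Pi^*)^Te_T$, so that $\|v\|\le\|e_T\|$ and
$\ip{e_0}v=\|e_T\|^2$. Lemma~\ref{l:sop} applies to $\Pi^*=P_1\cdots P_m$, and
the last two displays give
$\|\mathbf z-\bar g\|_2^2\le(6\beta\tau/\mu+\Lambda/T)\|e_T\|^2$. By
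(\ref{e:dual}), $\|e_T\|^2\le\|\mathbf y\|_2^2(6\beta\tau/\mu+\Lambda/T)$.
Divide by $\lambda=n\mu$.
\end{IEEEproof}

\begin{example}
Suppose that $\N_\infty(\tau)$ is polylogarithmic in $1/\tau$, as it is for a
periodic Gaussian kernel with uniform inputs, and let $\mu\ge1/n$. Fix $c>0$. A
connectivity polylogarithmic in $n$ then brings every agent within
$n^{-c}\|\mathbf y\|_n$ of $f_\lambda$ in polynomially many passes, with
probability at least $1-1/n$. This holds for any allocation of the private
examples, and however ill-conditioned the Gram matrices are.
\end{example}

\subsection{A Training Algorithm with Optimal Risk}
Theorem~\ref{t:approx} is useful when $\tau$ is much smaller than $\mu$, and for
rough kernels this takes a large overlap. We next change the algorithm so that
$\tau$ of order $\mu/\log n$ suffices. From here on, $J$ may also index
unlabeled inputs drawn from $\rho$; the proof of Lemma~\ref{l:good} is
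unaffected.

Fix an integer $t$, and put $\nu=\mu/t$ and
$\widehat\Sigma_i=q_i^{-1}\sum_{j\in J_i}K_{x_j}\otimes K_{x_j}$. Given messages
$z\in\R^J$, agent $i$ can compute
\[
R_iz=\arg\min_{f\in\HK}\ \|f-z\|_{J_i}^2+\nu\|f\|_K^2
=(\widehat\Sigma_i+\nu)^{-1}\frac1{q_i}\sum_{j\in J_i}z_jK_{x_j}.
\]
This is a step like (\ref{e:pkp}) in which the previous estimate has been
forgotten. Repeating it across the network damps whatever the agents disagree
about, and regularizes what they agree on. Table~\ref{tab} alternates this
smoothing with a correction from the labels. In each round, an agent sends only
the value of one local function at each of its shared inputs, and only to the
other holders of that input.

\begin{table}[ht]
\centering
\normalsize
\begin{tabular}{|ll|}
\hline
\textbf{Init:}&$z_j=0$ for all $j\in J$.\\[3pt]
\textbf{Train:}&repeat $T$ times\\
&\quad Each agent computes
$h_i=\frac1{12n\pi_i}(\widehat\Sigma_i+\nu)^{-1}
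\sum_{l:\,o(l)=i}\big(y_l-(R_iz)(x_l)\big)K_{x_l}$.\\[3pt]
&\quad $z_j\leftarrow z_j+|A_j|^{-1}\sum_{i\in A_j}h_i(x_j)$ for all $j\in J$.\\[3pt]
&\quad repeat $t$ times\\
&\qquad $z_j\leftarrow|A_j|^{-1}\sum_{i\in A_j}(R_iz)(x_j)$,
simultaneously for all $j\in J$.\\[3pt]
\textbf{Output:}&$\hat f_i=R_iz$.\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Collaborative Training by Correction and Smoothing}\label{tab}
\end{table}

\begin{thm}\label{t:risk}
Suppose that $\ell:=\alpha t\ge\max\{3\beta,\,128\log(ep/\gamma)\}$, and that
(\ref{e:conn}) holds with $\tau=\mu/\ell$. After the $T(t+1)$ rounds of
Table~\ref{tab},
\[
\E\Big\{\mathbf 1_{\G}\sum_i\pi_i\|\hat f_i-f^*\|_\rho^2\Big\}\le
C\Big(b(\mu)+\frac{\sigma^2\N(\mu)}n
+e^{-T/72}(\sigma^2+\kappa^2\|f^*\|_K^2)\Big),
\]
where $C$ is a universal constant.
\end{thm}
\begin{IEEEproof}
Note that $\nu=\alpha\tau\le\tau\le\mu$. We work on $\G$, and $C$ denotes
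universal constants.

\emph{Step 1: The operators.}
Give $\R^J$ the squared norm
$\|z\|^2=Q^{-1}\sum_j|A_j|z_j^2=\sum_i\pi_i\|z\|_{J_i}^2$, and give $\R^n$ the
norm $\|\cdot\|_n$. Define $W:\R^J\to\R^J$ and $\Phi:\R^J\to\R^n$ by
\[
(Wz)_j=\frac1{|A_j|}\sum_{i\in A_j}(R_iz)(x_j),\qquad
(\Phi z)_l=(R_{o(l)}z)(x_l).
\]
The formula for $R_i$ gives, for $\mathbf v\in\R^n$,
\[
(\Phi^*\mathbf v)_j=\frac1{|A_j|}\sum_{i\in A_j}\frac1{n\pi_i}
\Big[(\widehat\Sigma_i+\nu)^{-1}\sum_{l:\,o(l)=i}v_lK_{x_l}\Big](x_j).
\]
One outer iteration is therefore
$z\leftarrow W^t(z+\frac1{12}\Phi^*(\mathbf y-\Phi z))$.

The form $\ip{z'}{Wz}=\sum_i\pi_i\ip{z'}{R_iz}_{J_i}$ is symmetric. Optimality
of $R_iz$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:opt}
\|R_iz\|_{J_i}^2+\nu\|R_iz\|_K^2=\ip z{R_iz}_{J_i}\le\|z\|_{J_i}^2 .
\end{equation}
It follows that $0\preceq W\preceq I$, that
\begin{equation}\label{e:energy}
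\En(z):=\ip z{(I-W)z}
=\sum_i\pi_i\big(\|R_iz-z\|_{J_i}^2+\nu\|R_iz\|_K^2\big),
\end{equation}
and, by (\ref{g1}), that
\begin{equation}\label{e:read}
\sum_i\pi_i\|R_iz\|_\rho^2\le2\|z\|^2 .
\end{equation}
If $Wz=0$, then (\ref{e:opt}) gives $R_iz=0$, and so
$\sum_{j\in J_i}z_jK_{x_j}=0$, for all $i$. Hence $Z=(\ker W)^\perp$ contains
the range of $\Phi^*$ and the value vector of every $f\in\HK$. The iterates lie
in $Z$, and inverses below are taken on $Z$.

\emph{Step 2: Smooth messages are close to a single function.}
Fix $z$, and put $f_i=R_iz$, $\bar f=\sum_i\pi_if_i$ and $U=t\En(z)$. We have
$D(f)\le\sum_i\pi_i\|f_i-z\|_{J_i}^2$. So (\ref{g4}) and (\ref{e:energy}) give
$\sum_i\pi_i\|f_i-\bar f\|_\tau^2\le2\En(z)/\alpha=2U/\ell$. Using
(\ref{e:energy}), (\ref{g3}) with $\ell\ge3\beta$, and (\ref{g1}) in turn, we
obtain
\begin{equation}\label{e:close}
\mu\|\bar f\|_K^2\le U,\qquad\|\Phi z-\bar f\|_n^2\le U,\qquad
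\|z-\bar f\|^2\le2\En(z)+6U/\ell\le8U/\ell .
\end{equation}
By (\ref{g2}), (\ref{e:read}) and (\ref{e:close}),
\begin{equation}\label{e:upper}
\|\Phi z\|_n^2\le2U+3\|\bar f\|_\tau^2\le6\big(\|z\|^2+t\En(z)\big).
\end{equation}
In the other direction, (\ref{g1}) and (\ref{g2}) give
$\|\bar f\|^2\le\frac32\|\bar f\|_\tau^2\le3\|\bar f\|_n^2+3U/\ell
\le6\|\Phi z\|_n^2+6U+3U/\ell$. As $\ell\ge128$,
\begin{equation}\label{e:lower}
\|z\|^2\le2\|z-\bar f\|^2+2\|\bar f\|^2\le12\|\Phi z\|_n^2+13\,t\En(z).
\end{equation}

\emph{Step 3: Contraction.}
Let $\Gamma=W^{-t}-I+\frac1{12}\Phi^*\Phi$ on $Z$. Since
$W^{-t}-I\succeq t(I-W)$, inequalities (\ref{e:upper}) and (\ref{e:lower}) yield
\begin{equation}\label{e:equiv}
\tfrac1{144}W^{-t}\preceq\Gamma\preceq\tfrac32W^{-t}.
\end{equation}
In particular, for $z\in Z$,
\begin{equation}\label{e:coerce}
\|z\|^2\le144\ip z{\Gamma z},\qquad\|\Phi z\|_n^2\le12\ip z{\Gamma z}.
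\end{equation}
An outer iteration can be written $z\leftarrow z-W^t\Gamma(z-z_\infty)$, where
$z_\infty=\frac1{12}\Gamma^{-1}\Phi^*\mathbf y$. By (\ref{e:equiv}), it
multiplies $\|W^{-t/2}(z-z_\infty)\|$ by at most $143/144$. Moreover,
$\ip{z_\infty}{\Gamma z_\infty}=\frac1{12}\ip{\Phi z_\infty}{\mathbf y}_n$, and
by (\ref{e:coerce}) this is at most $\|\mathbf y\|_n^2/12$. The final message
vector $z_T$ thus satisfies
\begin{equation}\label{e:opterr}
\|z_T-z_\infty\|^2\le12e^{-T/72}\|\mathbf y\|_n^2 .
\end{equation}
Split $z_\infty=z_*+z_\xi$ according to $\mathbf y=f^*+\xi$.

\emph{Step 4: Variance.}
By (\ref{e:coerce}), $\|z_\xi\|^2\le\ip\xi{\Phi\Gamma^{-1}\Phi^*\xi}_n$. The
conditional expectation of the right side is at most
\[
\frac{\sigma^2}n\tr(\Gamma^{-1}\Phi^*\Phi)
\le\frac{864\,\sigma^2}n\tr\big(W^t(I+t(I-W))\big)
\le\frac{C\sigma^2}n\tr W^{t/2}.
\]
Here we used (\ref{e:upper}), (\ref{e:equiv}), and
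$(1-\theta)^{t/2}(1+t\theta)\le2$ for $0\le\theta\le1$.

Let $\theta_1\le\theta_2\le\cdots$ be the eigenvalues of $I-W$, and suppose
first that $\theta_k\le\alpha/32$. The span of the first $k$ eigenvectors
contains a unit vector $z$ whose $\bar f$ is orthogonal to the first $k-1$
eigenvectors of $\Sigma$. For this vector, $\En(z)\le\theta_k$, so
$\nu\|\bar f\|_K^2\le\theta_k$ and
$\|\bar f\|_\rho^2\le\omega_k\theta_k/\nu$. By (\ref{e:close}) and (\ref{g1}),
\[
1\le2\|z-\bar f\|^2+2\|\bar f\|^2
\le\frac{16\theta_k}\alpha+3\theta_k+\frac{3\omega_k\theta_k}\nu
\le\frac{19}{32}+\frac{3\omega_k\theta_k}\nu .
\]
Thus $t\theta_k\omega_k\ge\mu/8$, and
$(1-\theta_k)^{t/2}\le(1+t\theta_k/2)^{-1}\le16\omega_k/(\omega_k+\mu)$. These
eigenvalues contribute at most $16\N(\mu)$ to $\tr W^{t/2}$.

The other eigenvalues contribute at most
$e^{-(t/2-1)\alpha/32}\tr W\le2e^{-\ell/64}\tr W$. By (\ref{g1}),
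\[
W_{jj}=\frac1{|A_j|}\sum_{i\in A_j}
\frac{\ip{K_{x_j}}{(\widehat\Sigma_i+\nu)^{-1}K_{x_j}}_K}{q_i}
\le\frac{2\ip{K_{x_j}}{(\Sigma+\nu)^{-1}K_{x_j}}_K}{\min_iq_i}.
\]
Since $\N(\nu)\le t\N(\mu)$, we get
$\E\{\mathbf 1_\G\tr W\}\le2\ell(p/\gamma)\N(\mu)\le2\ell e^{\ell/128}\N(\mu)$.
The function $\ell e^{-\ell/128}$ is bounded, and therefore
\begin{equation}\label{e:var}
\E\{\mathbf 1_\G\|z_\xi\|^2\}\le C\sigma^2\N(\mu)/n .
\end{equation}

\emph{Step 5: Bias.}
Write $b=b(\mu)$. Applied to the value vector of $f\in\HK$, the map $R_i$ gives
$R_if-f=-\nu(\widehat\Sigma_i+\nu)^{-1}f$. By (\ref{g1}),
\begin{equation}\label{e:local}
\|R_if-f\|_{J_i}^2+\nu\|R_if-f\|_K^2\le2\nu^2\ip f{(\Sigma+\nu)^{-1}f}_K .
\end{equation}
For $f=f^*$ the right side is $2b(\nu)\le2b/t$. From (\ref{g1}),
$\|\cdot\|_\tau^2\le\|\cdot\|_\nu^2/\alpha$ and (\ref{g3}), we deduce that
\begin{equation}\label{e:localbias}
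\|R_if^*-f^*\|_\tau^2\le4b/\ell,\qquad\|\Phi f^*-f^*\|_n^2\le2b .
\end{equation}
Next consider $w=(I-W^t)f^*\in Z$. Write $f^*=f'+f''$, where
$f'=\Sigma(\Sigma+\mu)^{-1}f^*$ and $f''=\mu(\Sigma+\mu)^{-1}f^*$. For
$0\le\theta\le1$ we have
$(1-(1-\theta)^t)^2(1+t\theta)\le2\min(t^2\theta^2,t\theta)$, and so
\[
\|w\|^2+t\En(w)\le4t^2\|(I-W)f'\|^2+4t\En(f'').
\]
Jensen's inequality and (\ref{e:local}) give
\[
t^2\|(I-W)f'\|^2\le t^2\sum_i\pi_i\|R_if'-f'\|_{J_i}^2
\le2\mu^2\ip{f'}{(\Sigma+\nu)^{-1}f'}_K\le2b .
\]
Using $f''$ itself as a competitor in the definition of $R_if''$ gives
$t\En(f'')\le\mu\|f''\|_K^2\le b$. Hence $\|w\|^2+t\En(w)\le12b$.

Put $v=W^tf^*=f^*-w$. By (\ref{e:upper}) and (\ref{e:localbias}),
$\|f^*-\Phi v\|_n^2\le Cb$. Since $(W^{-t}-I)v=w$, the vector $u=z_*-v$
satisfies $\Gamma u=\frac1{12}\Phi^*(f^*-\Phi v)-w$. Taking the inner product
with $u$ and using (\ref{e:coerce}), we find that
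$\ip u{\Gamma u}\le C\sqrt b\,\ip u{\Gamma u}^{1/2}$. Thus $\|u\|^2\le Cb$, and
\begin{equation}\label{e:bias}
\|z_*-f^*\|^2=\|u-w\|^2\le Cb .
\end{equation}

Finally, (\ref{e:read}) and (\ref{e:localbias}) give
$\sum_i\pi_i\|\hat f_i-f^*\|_\rho^2\le4\|z_T-f^*\|^2+8b/\ell$. Combine this with
(\ref{e:opterr}), (\ref{e:var}) and (\ref{e:bias}).
\end{IEEEproof}

\begin{cor}\label{c:rate}
Assume (\ref{e:class}). There is a constant $c$, depending only on $c_0$, such
that the following holds. If
\[
\gamma\ge c\,n^{a/(2r+s)}(\beta+\log n)^a\log n,
\]
then $O(\alpha^{-1}(\beta+\log n)\log n)$ rounds of Table~\ref{tab} produce
estimates which, truncated at a known bound on $|f^*|$, satisfy
\[
\E\sum_i\pi_i\|\hat f_i-f^*\|_\rho^2=O\big(n^{-2r/(2r+s)}\big).
\]
The implied constants depend neither on $m$ nor on the ensemble.
\end{cor}
\begin{IEEEproof}
In Theorem~\ref{t:risk}, take $\mu=n^{-1/(2r+s)}$, $\delta=1/n$,
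$T=\lceil72\log n\rceil$ and
$t=\lceil\alpha^{-1}\max\{3\beta,128\log(en)\}\rceil$. Truncation does not
increase the error on $\G$, and makes the contribution of the complement
$O(1/n)$.
\end{IEEEproof}

\begin{example}\label{x:sob}
Let the inputs be uniform on the circle, and let $K$ be the periodic Sobolev
kernel with Fourier coefficients $(1+|k|)^{-1/s}$. Translation invariance gives
$\N_\infty=\N$, so $a=s$. Take the pairwise ensemble with no private examples.
Then $n=\binom m2$, $\alpha>1/2$, $\beta\le2$ and $\gamma\ge\sqrt{n/2}$. Since
$s/(2r+s)<1/2$, the corollary applies for all large $m$. The agents reach the
minimax rate for all $n$ examples in $O(\log^2n)$ rounds. Yet each of them sees
only about $\sqrt{2n}$ examples, and any two exchange one number in each
direction per round.
\end{example}

\subsection{A Public Database}
A sharper count is possible in the setting of \cite{PHH24}. Suppose that all
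agents see $p$ unlabeled inputs, drawn independently of each other and of the
examples from a law $\tilde\rho$ with $d\rho/d\tilde\rho\le B$. The $n$ examples
are divided among any number of agents in any way. Let $V_J$ be the span of the
kernel sections at the public inputs, and let $\hat g$ minimize
(\ref{e:central}) over $V_J$. This is the Nystr\"om estimator of \cite{RCR15}.

\begin{thm}\label{t:public}
Suppose that $p\ge2\lceil B\kappa^2/\mu\rceil$ and
$n\ge10(\kappa^2/\mu)\log(16n/\delta)$. There is an event $\G'$ of probability
at least $1-\delta$, determined by the inputs, such that
\[
\E\{\mathbf 1_{\G'}\|\hat g-f^*\|_\rho^2\}\le10\,b(\mu)+4\sigma^2\N(\mu)/n .
\]
On $\G'$, for $0<\epsilon<1/2$, every agent can compute $\hat g$ to within
$\epsilon\|\mathbf y\|_n$ in $L^2(\rho)$ using
$O(\sqrt{1+\kappa^2/\mu}\,\log(1/\epsilon))$ rounds, in each of which an agent
reports the values of one function at the public inputs. If $\tilde\rho=\rho$,
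then $O(\log(16p/\delta)\log(1/\epsilon))$ rounds suffice, outside a further
event of probability at most $\delta$.
\end{thm}
\begin{IEEEproof}
Let $\widehat\Sigma=\frac1n\sum_{j\le n}K_{x_j}\otimes K_{x_j}$ and
$|f|^2=\ip f{(\widehat\Sigma+\mu)f}_K$. Let $\G'$ be the event that (\ref{g2})
holds with $\tau=\mu$. Lemma~\ref{l:conc} bounds its probability as claimed. The
function $\hat g$ is the projection of $f_\lambda$ onto $V_J$ in the norm
$|\cdot|$. On $\G'$, the Pythagorean theorem therefore gives
\[
\|\hat g-f^*\|_\rho^2\le2|\hat g-f^*|^2
\le2|f_\lambda-f^*|^2+3\min_{g\in V_J}\|g-f^*\|_\mu^2 .
\]
Since
$f_\lambda-f^*=(\widehat\Sigma+\mu)^{-1}(\frac1n\sum_j\xi_jK_{x_j}-\mu f^*)$, we
have $\E\{\mathbf 1_{\G'}|f_\lambda-f^*|^2\}\le2b(\mu)+2\sigma^2\N(\mu)/n$. It
remains to show that the minimum has expectation at most $2b(\mu)$.

We approximate the single function $f^*$ in two stages, which avoids matrix
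concentration on the public inputs. Take two disjoint sets of
$p'=\lceil B\kappa^2/\mu\rceil$ public inputs, and put $w=d\rho/d\tilde\rho$ and
$\phi=(\Sigma+\mu)^{-1}f^*$. Following Maurey's sampling argument, form
$g'=\frac1{p'}\sum w(x_j)\phi(x_j)K_{x_j}$ over the first set. Its mean is
$\Sigma\phi=f^*-\mu\phi$, so
\[
\E\|f^*-g'\|_K^2\le\mu^2\|\phi\|_K^2+\frac{B\kappa^2}{p'}\|\phi\|_\rho^2
\le\mu\|\phi\|_\mu^2=\frac{b(\mu)}\mu .
\]
Then run the Widrow--Hoff recursion (see \cite{CLW96}) through the second set
$x_1',\dots,x_{p'}'$:
\[
e_0=f^*-g',\qquad
e_l=e_{l-1}-\frac{w(x_l')}{B\kappa^2}\,e_{l-1}(x_l')K_{x_l'} .
\]
Each $f^*-e_l$ lies in $V_J$, and expanding the square gives
$\|e_l\|_K^2\le\|e_{l-1}\|_K^2-w(x_l')e_{l-1}(x_l')^2/(B\kappa^2)$. Taking
expectations and summing, we get
$\sum_{l<p'}\E\|e_l\|_\rho^2\le B\kappa^2b(\mu)/\mu\le p'b(\mu)$. So some $l$
has $\E\|e_l\|_\rho^2\le b(\mu)$. Also
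$\mu\E\|e_l\|_K^2\le\mu\E\|e_0\|_K^2\le b(\mu)$. This proves the risk bound.

Let $P$ be the orthogonal projection of $\HK$ onto $V_J$. Then $\hat g$ solves
$P(\widehat\Sigma+\mu)g=\frac1nP\sum_jy_jK_{x_j}$ in $V_J$, and
$|\hat g|\le\|\mathbf y\|_n$. For any $f$, $Pf$ is determined by the values of
$f$ at the public inputs. Both $\widehat\Sigma g$ and $\sum_jy_jK_{x_j}$ are
sums of functions that the agents can compute locally. Hence the right side, and
each conjugate gradient step, costs one round. With condition number $\chi$,
conjugate gradients reduce the error in $|\cdot|$ by a factor $\epsilon$ in
$O(\sqrt\chi\log(1/\epsilon))$ steps. Without preconditioning,
$\chi\le1+\kappa^2/\mu$.

If $\tilde\rho=\rho$, precondition as in \cite{RCR17} by
$\widehat\Sigma_J+\mu$, where $\widehat\Sigma_J$ is the empirical covariance of
the public inputs. This operator preserves $V_J$ and is known to all agents. Put
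$h=10\log(16p/\delta)$. Since $\N_\infty(h\mu)/p\le1/h$, Lemma~\ref{l:conc}
places $\widehat\Sigma_J+h\mu$ between $\frac12$ and $\frac32$ times
$\Sigma+h\mu$, with probability at least $1-\delta$. Then
$\frac1{2h}(\Sigma+\mu)\preceq\widehat\Sigma_J+\mu\preceq\frac{3h}2(\Sigma+\mu)$,
and so $\chi\le9h^2$ on $\G'$.
\end{IEEEproof}

Under (\ref{e:class}) with $a=1$, take $\mu=n^{-1/(2r+s)}$ and $\delta=n^{-2}$.
The condition on $n$ holds for large $n$, because $2r+s>1$. Since
$\|\hat g\|_K^2\le\|\mathbf y\|_n^2/\mu$ always, the complement of $\G'$
contributes $O(1/n)$ to the risk. Thus
\[
p\ge2\big\lceil B\kappa^2n^{1/(2r+s)}\big\rceil\quad\text{implies}\quad
\E\|\hat g-f^*\|_\rho^2=O\big(n^{-2r/(2r+s)}\big).
\]
Relative to \cite{PHH24}, this saves a factor $\log^3n$ in public inputs and a
factor $\log n$ in the $L^2$ error.

\subsection{The Overlap Cannot Be Much Smaller}
Before truncation, each estimate considered above lies in the span of the kernel
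sections at the inputs its agent holds. That this limits the agent's accuracy
was pointed out in \cite{PKP06}. An elementary argument quantifies the limit.

\begin{prop}\label{p:lower}
For all $r,s,a$ as in (\ref{e:class}), there are a bounded kernel, a law $\rho$
and constants $c_0,c>0$ such that the first two conditions in (\ref{e:class})
hold, as does the following. If $\hat f$ lies in the span of the kernel sections
at $q\ge1$ inputs drawn from $\rho$, then
$\E\|\hat f-f^*\|_\rho^2\ge c\,q^{-2r/a}$ for some $f^*$ satisfying
(\ref{e:class}), however the coefficients of $\hat f$ are computed.
\end{prop}
\begin{IEEEproof}
Let $\varphi_k$ be the eigenfunctions of $\Sigma$, normalized in $L^2(\rho)$.
Each $f^*=\omega_k^r\varphi_k$ is admissible if $c_0\ge1$.

If $a=s$, use the kernel of Example~\ref{x:sob}. The squared $L^2$ distances of
$\varphi_1,\dots,\varphi_{2q}$ from a space of dimension at most $q$ sum to at
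least $q$. One of them has expectation at least $1/2$, and the corresponding
risk is at least $\omega_{2q}^{2r}/2$.

If $a>s$, let $\X=\{1,2,\dots\}$, let $\rho(k)$ be proportional to $k^{-a/s}$,
and let $K$ be diagonal with $K(k,k)=k^{-(1-a)/s}$. Then $\omega_k$ is
proportional to $k^{-1/s}$, and
\[
\N_\infty(\tau)=\sup_k\frac{K(k,k)}{\omega_k+\tau}
\le\sup_k\frac{K(k,k)}{\omega_k^{1-a}\tau^a}=O(\tau^{-a}).
\]
The point $k=\lceil(2q)^{s/a}\rceil$ has mass at most $1/(2q)$. With probability
at least $1/2$ it is not among the $q$ inputs, and then $\hat f(k)=0$. As
$\varphi_k$ is supported at $k$, the risk is at least $\omega_k^{2r}/2$.
\end{IEEEproof}

An agent of this kind thus needs order $n^{a/(2r+s)}$ inputs to reach the
minimax rate. Consider an ensemble with $\alpha$ bounded below and
$\beta=O(\log n)$, in which the agents hold comparable numbers of inputs and
share a constant fraction of them. An expander graph with equally many examples
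on each edge is one instance. On such ensembles, Corollary~\ref{c:rate} meets
the lower bound to within a factor $(\log n)^{1+a}$. For general bounded
kernels, where $a=1$, Theorem~\ref{t:public} meets it to within a constant.

\section{Discussion}
The theorem of \cite{PKP06} compares each overlap with the dimension of the
space of estimates. The results above show that the overlaps can be pooled over
the network. For exact recovery, the pooled quantity is the partition count
(\ref{e:partition}), and it is compared with the dimension. For statistical
purposes, it is enough to compare $\gamma$ with the effective dimension.

Some limits should be kept in view. The minimax rate on general ensembles is
proved for Table~\ref{tab}, not for (\ref{e:pkp}), and it concerns a weighted
average over the agents. Theorems~\ref{t:approx} and~\ref{t:risk} assume that
the law of a shared input does not depend on who holds it. This excludes sensors
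that share only nearby measurements, although Theorems~\ref{t:exact}
and~\ref{t:generic} cover them. Proposition~\ref{p:lower} concerns estimates
built from locally held inputs, and does not restrict schemes that agree on
another dictionary. Communication is counted in real numbers rather than bits.
We do not know whether the logarithmic factors in Corollary~\ref{c:rate}, or its
dependence on $\beta$, can be removed.

\end{document}
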